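# Affine Retrieval Misses Rare Volatility: The Exact Calibration Exponent in a Gaussian Two-Regime Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-based conformal methods such as RareCP aim to recognize recurring residual regimes, and their intervals converge as the calibration pool grows. We ask how large the pool must be when a regime is rare. We study independent Gaussian forecasting examples, a fraction $\varepsilon$ of which have $r$ times the variance of the rest. For cosine retrieval after frozen, history-independent affine maps, retrieving the volatile regime takes $\varepsilon^{-a^\star(r)+o(1)}$ examples as $\varepsilon\to0$. The exponent is explicit and is about $14.5$ when the variance doubles. The lower bound allows any window length, embedding dimension, gate, retrieval size and temperature, and any subpolynomial number of experts. One expert attains it once the window is a sufficiently large multiple of $\log(1/\varepsilon)$. On such windows, the best exponent is $r/(r-1)$ for similarities with convex neighborhoods, and $1$ for history-dependent maps.

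## 1 Introduction

A prediction interval should widen when a series becomes volatile. Weighted conformal methods try to achieve this by retrieving residuals from similar histories. RareCP (Anonymous, 2026) applies affine maps to the histories, retrieves the top $K$ by cosine similarity, and mixes several such experts through a gate. Its Theorem 1 shows that calibration error vanishes as the pool size $n$ grows, but gives no rate.

A regime of frequency $\varepsilon$ appears often in the pool once $n\gg1/\varepsilon$, so one might hope for a quantitative version at that scale. One might also hope to obtain it with a single map per expert and dataset. RareCP generates a map for each history, but reports an average cosine similarity of $0.99$ between these maps and their dataset mean. It proposes simpler maps as future work.

We show that these two hopes are incompatible. Our example has two Gaussian regimes that differ only in variance, and a long history identifies its regime almost perfectly. Under any fixed affine map, the neighbors of a volatile history nevertheless remain calm until the pool is polynomially larger than $1/\varepsilon$.

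In this model, the paper makes three contributions:

- **An exact exponent for affine retrieval.** We prove a dimension-free lower bound for gated mixtures of history-independent affine-cosine experts, and match it with one expert on sufficiently long windows.
- **A limit on calibration rates.** Below the threshold, with growing $K$ and a fixed number of such experts at fixed temperatures, volatile queries receive the calm interval.
- **A separation between similarities.** Convex neighborhoods allow the smaller exponent $r/(r-1)$. History-dependent maps reach $1$, even when all generated maps are arbitrarily close in cosine similarity.

## 2 Related work

**Local and learned calibration weights.** Localized conformal prediction favors examples near the query (Guan, 2023). For time series, similarity has been defined through Hopfield networks (Auer et al., 2023), reservoirs (Neglia et al., 2025) and nearest neighbors (Jin et al., 2026). Conrad et al. (2026) give finite-sample guarantees for localized calibration. We bound what an entire class of similarities can achieve, even when its best member is chosen with knowledge of the data law.

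**Nearest neighbors and unequal variances.** As the dimension grows at a fixed sample size, Euclidean nearest neighbors come from the population with smaller variance (Hall et al., 2005; Chan & Hall, 2009). This is the closest earlier observation, and it is related to hubness (Radovanović et al., 2010). We determine the sample size that overcomes it after optimizing over all projections, rescalings and offsets, with cosine normalization.

**Mismatched codebooks.** Dembo & Kontoyiannis (2002) compute the exponential probability that a Gaussian codeword falls in a Euclidean ball around a source vector. Our construction applies their theorem directly. The main new step is the converse: no affine-cosine neighborhood separates the regimes with a better exponent. For convex neighborhoods we use a weak form of known Gaussian dilation inequalities (Landau & Shepp, 1970; Borell, 2008).

## 3 Method

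### 3.1 Model and retrieval

**Two residual regimes.** Fix $r>1$ and let $0<\varepsilon<1/2$. The pool consists of $n$ independent examples with histories $H_i\in\mathbb R^d$, residuals $E_i$, and unobserved regimes $Z_i\sim\mathrm{Bernoulli}(\varepsilon)$:

$$
(H_i,E_i)\mid Z_i=1\ \sim\ \mathcal N(0,I_{d+1}),\qquad
(H_i,E_i)\mid Z_i=0\ \sim\ \mathcal N(0,I_{d+1}/r).
$$

Write $P_p=\mathcal N(0,I_d/p)$, so $P_1$ is the volatile history law and $P_r$ is the calm one. Unless stated otherwise, the query $h\sim P_1$ is volatile and independent of the pool.

Up to a linear change of variables, this describes one window from each series in a panel of independent stationary Gaussian autoregressions. The series share their coefficients, have one of two innovation variances, and are forecast by the exact conditional mean. Affine maps absorb both this change of variables and the appending of the forecast to the history.

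**Experts and gate.** Each of $M$ experts sorts the pool by a fixed similarity $\mathrm{sim}_e(h,H_i)$, breaking ties by index. It assigns probability weights that are nonincreasing in rank. A gate forms a convex combination $(w_i)$ of these weights. This includes dense and top-$K$ softmax retrieval. The gate, temperatures and retrieval sizes may depend on the query and the whole pool.

The residual interval has endpoints at the $\alpha/2$ and $1-\alpha/2$ quantiles of $\widehat F(t\mid h)=\sum_iw_i\mathbf 1\{E_i\le t\}$. We track the weight placed on the volatile regime,

$$
S=\sum_{i=1}^n w_iZ_i .
$$

An expert is *affine-cosine* if

$$
\mathrm{sim}_e(h,x)=\frac{\langle W_eh+b_e,\;W_ex+b_e\rangle}{|W_eh+b_e|\,|W_ex+b_e|}.
$$

Here $|\cdot|$ is the Euclidean norm, and $(W_e,b_e)\ne(0,0)$ is independent of the pool and query. Its output dimension is arbitrary, and it may depend on $r,\varepsilon,n,d$.

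### 3.2 Theoretical analysis

**The exponent.** For $0<D<1+1/p$, let $v\in(0,1)$ solve $v^2+v/p=D$, and put

$$
R_p(D)=\tfrac12\{p(1-v)^2-(1-v)-\log v\}.
$$

Set $R_p(D)=0$ for $D\ge1+1/p$. Define

$$
\Gamma=\sup_{0<D<1+1/r}\frac{R_r(D)}{R_1(D)},\qquad
a^\star(r)=\frac{\Gamma}{\Gamma-1}. \tag{1}
$$

Appendix A shows that $a^\star(r)$ is finite, exceeds $r/(r-1)$, and is at least $2/(r-1)^2$.

**Theorem 1 (Calibration exponent of affine-cosine retrieval).** *In the model of Section 3.1, the following hold with constants $c,C>0$ depending only on $r$ and $a$.*

*(i) If $0<a<a^\star(r)$ and $n\le\varepsilon^{-a}$, then for every $d$, every gated mixture of $M$ affine-cosine experts satisfies*

$$
\mathbb E S\le CM\varepsilon^{c}.
$$

*(ii) If $a>a^\star(r)$, $n=\lceil\varepsilon^{-a}\rceil$ and $d\ge C\log(1/\varepsilon)$, there is an affine-cosine expert whose top $\lfloor\varepsilon^{-c}\rfloor$ examples are all volatile with probability tending to one as $\varepsilon\to0$.*

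Part (i) also holds for the similarities $-|W_e(x-h)|$. The expert in part (ii) approximates Euclidean retrieval on a logarithmic number of coordinates. Thus unequal singular values, shifted centers and subpolynomially many experts cannot improve its exponent.

**Consequences for intervals.** For fixed $\varepsilon$ and $d$, RareCP's consistency theorem applies to the map $x\mapsto(x,1)$ with no approximation error. The next result limits how quickly that convergence can occur. Let $\Phi$ be the standard normal CDF.

**Corollary 1 (Coverage and interval score).** *Let $\varepsilon\to0$ in Theorem 1(i). Use top-$K$ softmax weights with deterministic $K\to\infty$, fixed $M$, $\alpha$ and temperatures, and a gate depending only on the query. Then coverage on volatile examples tends to*

$$
2\Phi\big(\Phi^{-1}(1-\alpha/2)/\sqrt r\big)-1\ <\ 1-\alpha .
$$

*If also $d/\log(1/\varepsilon)\to\infty$, the expected Winkler score on a fresh example from the two-regime mixture eventually exceeds that of the history-conditional oracle by at least $c\varepsilon$, where $c=c(r,\alpha)>0$.*

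Taking $\varepsilon=n^{-1/a}$ gives a worst-case excess score of at least $cn^{-1/a}$ for every $0<a<a^\star(r)$, however well the affine maps are trained.

**Other similarities.** Two changes to the similarity lower the exponent.

**Theorem 2 (Convex neighborhoods and history-dependent maps).** *Consider the same model.*

*(i) If every set $\{x:\mathrm{sim}_e(h,x)\ge\kappa\}$ is convex, then*

$$
\mathbb E S\le\frac{2r}{r-1}\,M\varepsilon\, n^{1-1/r}.
$$

*For every $d$, $a>r/(r-1)$ and $n=\lceil\varepsilon^{-a}\rceil$, the dot product $\langle h,x\rangle$ satisfies the conclusion of Theorem 1(ii).*

*(ii) Fix $0<\phi\le1$ and put $f(x)=\min\{|x|^2/d,2\}$. Encode each history with its own map,*

$$
W(x)=0,\qquad b(x)=\big(\cos(\phi f(x)),\ \sin(\phi f(x))\big).
$$

*There is $C=C(r)$ such that, if $d\ge C\log n$, $n\varepsilon\to\infty$ and $K\le n\varepsilon/2$, top-$K$ cosine retrieval has $\mathbb P(S=1)\to1$.*

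The exponent $1$ in part (ii) is optimal, since a pool with $n\varepsilon\to0$ usually contains no volatile example. Any two maps in part (ii) have cosine similarity at least $\cos2\phi$. A high similarity between generated maps therefore does not justify replacing them by a constant map.

## 4 Numerical illustration

Table 1 evaluates the one-dimensional formula (1). These rounded values are not used in the proofs.

*Table 1: Exponents $a$ in the required pool size $\varepsilon^{-a}$, and the limiting volatile coverage from Corollary 1 at a nominal 80%.*

| Variance ratio $r$ | History-dependent | Convex | Affine-cosine | Coverage below threshold |
|---|---|---|---|---|
| 2 | 1 | 2 | 14.5 | 64% |
| 4 | 1 | 4/3 | 3.5 | 48% |
| 9 | 1 | 9/8 | 1.7 | 33% |

## 5 Conclusion

A regime can be identifiable from the history and well represented in the pool, yet remain out of reach of affine-cosine retrieval. In our model, a quantitative version of RareCP's theorem at the scale $1/\varepsilon$ must use the dependence of the maps on the individual history.

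### 5.1 Limitations

Theorem 1 does not apply to RareCP's unrestricted hypernetwork, as Theorem 2(ii) shows. We make no claim about its trained benchmark models. Our results concern exponents for independent Gaussian examples, and do not cover methods that rescale residuals.

### 5.2 Future work

Natural extensions include overlapping windows and regimes with nonproportional covariances. It also remains open how the exponent changes when $M$ is a large power of $1/\varepsilon$.

## A Properties of the exponent

For $p>0$ and $t\ge0$, define

$$
\Psi_p(t)=\log(1+t/p)+\frac{pt}{p+t}.
$$

Its $t$-derivative is $v^2+v/p$ with $v=p/(p+t)$. Hence $\Psi_p$ is concave, and substitution gives

$$
2R_p(D)=\sup_{t\ge0}\{\Psi_p(t)-tD\},\qquad
\Psi_p(t)=\min_{D>0}\{2R_p(D)+tD\}. \tag{2}
$$

We also have

$$
\partial_p\Psi_p(t)=s^2-s/p,\qquad s=t/(p+t). \tag{3}
$$

Put $q=\sqrt{r/\Gamma}$ and $\theta=1-1/\Gamma$.

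**Lemma 1 (Dual form).** *We have $1<\Gamma\le re^{1/r-1}$ and $1<q^2<5$. For all $t\ge0$,*

$$
\Psi_{q^2}(t)-\Psi_1(t)\le\theta\log(1+t/q^2). \tag{4}
$$

*Proof.* As $D\downarrow0$, $2R_r(D)-2R_1(D)\to r-1-\log r>0$. Thus $\Gamma>1$.

By (2), the inequality $R_r\le GR_1$ is equivalent to $\Psi_r(Gt)\le G\Psi_1(t)$ for all $t$. With $A=r/G$, this reads

$$
\Psi_A(t)-\Psi_1(t)\le(1-A/r)\log(1+t/A). \tag{5}
$$

For $1\le p\le A$, we have $s^2-s/p\le(1-1/p)s$ and $s\le(A/p)\log(1+t/A)$. Integrating (3) bounds the left side of (5) by $(A\log A-A+1)\log(1+t/A)$. Thus (5) holds for $A=e^{1-1/r}$. This proves the upper bound on $\Gamma$, and $q>1$.

Taking $G=\Gamma$ gives (4). At $t=15$, it implies

$$
\frac{15q^2}{q^2+15}\le\log16+\frac{15}{16}<\frac{15}4,
$$

so $q^2<5$. □

In particular, $\Gamma<r$ and $1/a^\star\le\log\Gamma\le\log r+1/r-1\le(r-1)^2/2$, as stated in Section 3.2.

The next lemma will show that cosine normalization cannot improve the exponent.

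**Lemma 2 (Moving the scales together).** *If $1\le k\le l$ and $k+l=1+q$, then for all $t\ge0$,*

$$
\Psi_{l^2}(t)-\Psi_{k^2}(t)\le\theta\log(1+t/l^2).
$$

*Proof.* Assume $t>0$. Hold $s=t/(l^2+t)$ fixed, which fixes the right side, and vary $A=l^2/k^2\in[1,q^2]$. Put

$$
Y=s(A-1),\qquad B=l^2s=\frac{(1+q)^2As}{(1+\sqrt A)^2},\qquad \zeta=\frac{\sqrt A-1}{A}.
$$

The left side and its derivative are

$$
T(A)=\frac{BY}{1+Y}-\log(1+Y),\qquad
T'(A)=\frac{s}{1+Y}\Big\{B\Big(\zeta+\frac1{1+Y}\Big)-1\Big\}.
$$

The case $A=q^2$ is (4). It therefore suffices to show that $T'\ge0$ wherever $T>0$.

Since $k\ge1$, we have $B\ge As=Y/(1-1/A)$. Where $T>0$, we also have $B>(1+Y)\log(1+Y)/Y$. Either of the following inequalities is thus enough:

$$
\text{(a)}\ \ \zeta Y+\frac{Y}{1+Y}\ge1-\frac1A,\qquad
\text{(b)}\ \ \{1+\zeta(1+Y)\}\log(1+Y)\ge Y.
$$

Suppose $A\le4$. If $Y/(1+Y)\le2\zeta$, then (b) follows from $\log(1+Y)\ge2Y/(2+Y)$. Otherwise $Y/(1+Y)>2\zeta\ge1-1/\sqrt A$, so $Y>\sqrt A-1$. The left side of (a) is then at least $\zeta(\sqrt A+1)=1-1/A$.

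Suppose $4<A<5$, so $\zeta>0.24$. If $Y\ge1.2$, then (a) holds because $0.288+6/11>4/5$. On $[0,1.2]$, the function $\{1+0.24(1+Y)\}\log(1+Y)-Y$ is concave. Its endpoint values are $0$ and $1.528\log2.2-1.2>0$, so (b) holds. □

## B Theoretical details

### B.1 Setup and neighborhood probabilities

Fix $(W,b)\ne(0,0)$ and write $y(x)=Wx+b$. The set $\{y=0\}$ is Gaussian-null. Put $u=y(h)/|y(h)|$. The cosine neighborhoods of the query are

$$
N_\kappa=\{x:\langle y(x),u\rangle\ge\kappa|y(x)|\}.
$$

Constants $c,C$ may change between lines. They never depend on $d,W,b,h,\kappa$ or the confidence parameter $g$.

**Proposition 1 (Neighborhood comparison).** *Let $\Gamma'>\Gamma$. There is $C=C(r,\Gamma')$ such that, for every $g\ge1$, with probability at least $1-Ce^{-g}$ over $h\sim P_1$,*

$$
P_r(N_\kappa)\ge e^{-Cg}P_1(N_\kappa)^{\Gamma'}\qquad\text{for all }\kappa.
$$

We first reduce both probabilities to convex programs, then compare their duals at a typical query. Until the proof of the proposition, assume $0<\kappa<1$.

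Choose a unit vector $f_0$ with $W^\top u\in\mathbb Rf_0$. Then $\langle y(x),u\rangle$ is constant on each slice $\{x:\langle x,f_0\rangle=z\}$. Let $f_1,\dots,f_{d-1}$ be an orthonormal eigenbasis of the form $|Wx|^2$ on $f_0^\perp$, with eigenvalues $\mu_1\ge\dots\ge\mu_{d-1}$.

Call $(m,\nu)\in\mathbb R^d\times(0,\infty)^{d-1}$ *feasible* if

$$
\kappa\Big(|y(m)|^2+\sum_j\mu_j\nu_j^2\Big)^{1/2}\le\langle y(m),u\rangle. \tag{6}
$$

This constraint is convex, and it holds at $m=h$ for small $\nu$. For $p\in\{1,r\}$, define

$$
\mathcal K_p(m,\nu)=\frac p2|m|^2+\frac12\sum_j\{p\nu_j^2-1-\log(p\nu_j^2)\}.
$$

Let $J_p(z)$ be its infimum over feasible points with $\langle m,f_0\rangle=z$. Let $J_p=\inf_zJ_p(z)$, which is finite.

**Lemma 3 (Reduction to a convex program).** *For some $\omega\in[0,\sqrt8]$,*

$$
P_1(N_\kappa)\le C\omega e^{-J_1},\qquad
P_r(N_\kappa)\ge\frac{c\,\omega}{1+J_1}\,e^{-J_r-C\sqrt{J_r}}.
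$$

*Proof.* Let $\pi_p(z)$ be the conditional $P_p$-probability of $N_\kappa$ on slice $z$.

*Upper bound on a slice.* If $\pi_1(z)>0$, condition the Gaussian on this slice to lie in $N_\kappa$. Its mean $m$ and coordinate standard deviations $\nu_j$ satisfy (6). Its relative entropy with respect to the Gaussian on the slice is $-\log\pi_1(z)$. Independent Gaussians maximize entropy for given coordinate variances, so $-\log\pi_1(z)\ge\mathcal K_1(m,\nu)-z^2/2$. Therefore

$$
P_1(N_\kappa)\le\int e^{-J_1(z)}\,dz. \tag{7}
$$

*Lower bound on a slice.* Take a feasible $(m,\nu)$ on slice $z$. We may assume $r\nu_j^2\le1$, since truncation preserves (6) and lowers $\mathcal K_r$. Let $X=m+\sum_j\nu_jU_jf_j$ with independent standard normal $U_j$.

The variable $Q=|y(X)|^2-\mathbb E|y(X)|^2$ has degree at most two. Gaussian hypercontractivity gives $\|Q\|_4\le3\|Q\|_2$. By Hölder's inequality and $\mathbb EQ=0$,

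$$
\|Q\|_2/9\le\mathbb E|Q|\le2\|Q\|_2\,\mathbb P(Q\le0)^{1/2}.
$$

Thus $\mathbb P(Q\le0)\ge1/324$. On this event, (6) gives $X\in N_\kappa$.

Consider the log-density of $X$ relative to $P_r$ on the slice, evaluated at $X$. Its mean is $I=\mathcal K_r(m,\nu)-rz^2/2$. Its variance is

$$
\sum_{j\ge1}\Big\{r^2\nu_j^2\langle m,f_j\rangle^2+\tfrac12(1-r\nu_j^2)^2\Big\}\le2I.
$$

Chebyshev's inequality and a change of measure give $\pi_r(z)\ge ce^{-I-C\sqrt I}$. Hence

$$
P_r(N_\kappa)\ge c\int e^{-J_r(z)-C\sqrt{J_r(z)}}\,dz. \tag{8}
$$

*Integration.* Let $\omega$ be the length of the interval $\mathcal T=\{z:J_1(z)\le J_1+1\}$. Since $J_1(z)-z^2/2$ is convex, evaluation at midpoints gives $\omega\le\sqrt8$.

For $j\ge1$, contract $\{z:J_1(z)\le J_1+j\}$ by the factor $1/(2j)$ toward a point of value at most $J_1+1/2$. The image lies in $\mathcal T$, so the original set has length at most $2j\omega$. Summing over $j$ in (7) proves the first bound.

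Replacing $\nu$ by $\nu/\sqrt r$ shows that $J_r(z)\le rJ_1(z)$. Contract $\mathcal T$ by the factor $1/\{r(1+J_1)\}$ toward a point where $J_r(z)\le J_r+1$. By convexity, $J_r(z)\le J_r+2$ on the image. Equation (8) now gives the second bound. □

Use orthonormal coordinates, independent of $h$, in which $W^\top W=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d)$. Write $b=W\xi+b_0$ with $W^\top b_0=0$. For $k>0$ and $t\ge0$, define

$$
\begin{aligned}
\Lambda(k,\delta,t)={}&\sum_j\log\Big(1+\frac{t\mu_j}{k^2}\Big)+\sum_i\frac{t\lambda_i}{k^2+t\lambda_i}(kh_i+\delta\xi_i)^2\\
&+\frac{t\delta^2|b_0|^2}{k^2}-t(1-\kappa^2)|y(h)|^2 .
\end{aligned}
$$

**Lemma 4 (Duality).** *For $p\in\{1,r\}$,*

$$
2J_p=\inf_{k>0}\ \sup_{t\ge0}\ \Lambda(k,k-\sqrt p,t).
$$

*Proof.* For $\tau>0$, consider the constraint

$$
|y(m)-\tau y(h)|^2+\sum_j\mu_j\nu_j^2\le\tau^2(1-\kappa^2)|y(h)|^2. \tag{9}
$$

It implies (6), by expanding the square and applying the arithmetic–geometric mean inequality. Conversely, a feasible point with $\langle y(m),u\rangle>0$ satisfies (9) with $\tau=\langle y(m),u\rangle/(\kappa^2|y(h)|)$. Such points are dense in the feasible set, by moving toward $(h,0)$. Thus $J_p$ is the infimum of $\mathcal K_p$ subject to (9) for some $\tau$.

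With $k=\tau\sqrt p$ and $\delta=k-\sqrt p$, constraint (9) becomes

$$
\frac1{k^2}\Big\{\sum_i\lambda_i(\sqrt p\,m_i-kh_i-\delta\xi_i)^2+\delta^2|b_0|^2+\sum_j\mu_jp\nu_j^2\Big\}\le(1-\kappa^2)|y(h)|^2.
$$

The objective $2\mathcal K_p$ is convex with compact sublevel sets, so there is no duality gap. Its Lagrangian separates by coordinate. The identities

$$
\min_x\{x^2+z(x-A)^2\}=\frac{zA^2}{1+z},\qquad
\min_{x>0}\{x-1-\log x+zx\}=\log(1+z)
$$

show that the dual function is $\Lambda$. □

### B.2 Typical queries

Products of vectors below are coordinatewise.

**Lemma 5 (Uniform query bounds).** *Fix $0<\eta\le1$ and $g\ge1$. With probability at least $1-Ce^{-g}$, the following hold for all vectors $s$ of the form $s_i=t\lambda_i/(1+t\lambda_i)$, $t>0$:*

- **(Q1)** $|sh|^2\le(1+\eta)|s|^2+C_\eta g$.
- **(Q2)** $|\langle s\xi,h\rangle|\le C|s\xi|\sqrt{g+\log(1+|s|)}$.
- **(Q3)** $-\langle\xi,v\rangle\le C\sqrt g\,|v|$ *whenever $v=s(h+\beta\xi)$ with $\beta\ge1/2$.*

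*Proof.* We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^g$ with probability at most $e^{-g}$.

*(Q1).* For small $c=c(\eta)>0$, the sequence $\exp\{c\sum_{i\le j}(h_i^2-1-\eta)\}$ is a supermartingale. Outside probability $e^{-g}$, all partial sums of $h_i^2-1-\eta$ are at most $g/c$. Apply summation by parts with the nonincreasing coefficients $s_i^2\le1$.

*(Q2).* Put $g_j=g+2\log(j+1)$. Apply Ville's inequality to Gaussian exponential martingales and take a union bound over $0\le j\le d$. Outside probability $Ce^{-g}$, for all $j$,

$$
\max_{l\le j}\Big|\sum_{i\le l}\xi_ih_i\Big|\le\sqrt{2g_j}\,|\xi_{\le j}|,\qquad
\max_{l\ge j}\Big|\sum_{i>l}\lambda_i\xi_ih_i\Big|\le\sqrt{2g_j}\,|(\lambda\xi)_{>j}|.
$$

Given $t$, take $j=\#\{i:t\lambda_i\ge1\}\le4|s|^2$. For $i\le j$, the coefficients $s_i$ are nonincreasing in $[1/2,1]$. For $i>j$, we have $s_i=t\lambda_i(1+t\lambda_i)^{-1}$, and the last factor is nondecreasing in $[1/2,1]$. Summation by parts bounds each of the two parts of $\langle s\xi,h\rangle$ by $2\sqrt{2g_j}\,|s\xi|$ in absolute value.

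*(Q3).* Let $j=\lceil C_1g\rceil$ for a large absolute constant $C_1$. If $\xi_iv_i<0$, then $|\xi_i|\le2|h_i|$. Outside probability $e^{-g}$, the indices $i\le\min\{j,d\}$ therefore contribute at most $2|h_{\le j}||v|\le C\sqrt g\,|v|$.

Suppose $d>j$. Outside probability $e^{-g}$, Ville's inequality gives $\sum_{j<i\le l}(\xi_ih_i+\xi_i^2/2)\ge-g$ for all $l$. By summation by parts, the remaining indices contribute at most $s_jg$.

The squared distance from $h_{\le j}$ to $\mathbb R\xi_{\le j}$ is chi-squared with at least $j-1$ degrees of freedom. It is at least $j/4$ outside probability $e^{-g}$. Hence $|v|\ge s_j\sqrt j/2$, and $s_jg\le C\sqrt g\,|v|$. □

### B.3 Comparing the regimes

**Lemma 6 (Comparison of the programs).** *For every $\Gamma''>\Gamma$, there are $\eta,C>0$ such that (Q1)–(Q3) imply $J_r\le\Gamma''J_1+Cg$ for all $0<\kappa<1$.*

*Proof.* Fix $k>0$ and define

$$
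l=\begin{cases}q,&k\le1,\\ \max\{k,\,1+q-k\},&k>1,\end{cases}
\qquad \delta=k-1,\qquad\delta'=l-q.
$$

Then $l\ge\max\{k,1\}$ and $|\delta'|\le|\delta|$. We compare

$$
\Lambda_1(t)=\Lambda(k,\delta,t),\qquad
\Lambda_r(t)=\Lambda(\sqrt\Gamma\,l,\sqrt\Gamma\,\delta',\Gamma t).
$$

Since $\sqrt\Gamma\,\delta'=\sqrt\Gamma\,l-\sqrt r$, Lemma 4 gives $2J_r\le\sup_t\Lambda_r(t)$. Both functions vanish at zero and $\Lambda_r$ is concave. It therefore suffices to consider $t>0$ with $\Lambda_r'(t)\ge0$.

Put

$$
s_i(p)=\frac{t\lambda_i}{p+t\lambda_i},\qquad
\sigma_j(p)=\frac{t\mu_j}{p+t\mu_j}.
$$

Cauchy interlacing, $\lambda_j\ge\mu_j\ge\lambda_{j+1}$, gives

$$
|\sigma(p)|^2\le|s(p)|^2\le|\sigma(p)|^2+1. \tag{10}
$$

Write $s=s(k^2)$, $\tilde s=s(l^2)$, $v=\tilde s(lh+\delta'\xi)$ and $V=1+|v|^2+|\tilde s|^2$. Differentiation gives

$$
\Lambda_r(t)\ge\Lambda_r(t)-t\Lambda_r'(t)
=\Gamma|v|^2+\sum_j\{-\log(1-\sigma_j(l^2))-\sigma_j(l^2)\}.
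$$

The last sum is at least $|\sigma(l^2)|^2/2$, so

$$
V\le2+2\Lambda_r(t). \tag{11}
$$

The $|b_0|^2$ term in $\Lambda_r/\Gamma-\Lambda_1$ is nonpositive. Expanding the squares gives $\Lambda_r/\Gamma-\Lambda_1\le T_1+T_2$, where

$$
\begin{aligned}
T_1&=F(l^2)-F(k^2)-\theta\sum_j\log(1+t\mu_j/l^2),\\
T_2&=2l\delta'\langle\tilde s\xi,h\rangle-2k\delta\langle s\xi,h\rangle+\sum_i(\delta'^2\tilde s_i-\delta^2s_i)\xi_i^2,
\end{aligned}
$$

and $F(p)=\sum_j\log(1+t\mu_j/p)+p\sum_is_i(p)h_i^2$.

*Bounding $T_1$.* If $l=k$, then $T_1\le0$. Otherwise $l^2\le q^2<5$. By (Q1) and (10),

$$
F'(p)=|s(p)h|^2-\sum_j\frac{\sigma_j(p)}p
\le\sum_j\Big\{(1+\eta)\sigma_j(p)^2-\frac{\sigma_j(p)}p\Big\}+C_\eta g.
$$

The summand is nonpositive for $p\le1/2$, and at most $\eta\sigma_j(p)^2$ for $p\le1$. For $1/2\le p\le l^2$, we have $|\sigma(p)|\le10|\tilde s|$. Put $\bar k=\max\{k,1\}$. Integrating and using (3),

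$$
F(l^2)-F(k^2)\le\sum_j\{\Psi_{l^2}(t\mu_j)-\Psi_{\bar k^2}(t\mu_j)\}+500\eta V+C_\eta g.
$$

Since $\bar k+l=1+q$, Lemma 2 gives $T_1\le500\eta V+C_\eta g$.

*Bounding $T_2$ when $k\le2q$.* Here $k,l<5$. Let $\Delta=|\delta|-|\delta'|$ and $G=g+\log(1+|s|)$. Since $\tilde s\le s\le1$, the last sum in $T_2$ is at most $-\Delta^2|s\xi|^2$. By (Q2),

$$
T_2\le C(|\delta'|+k\Delta)|s\xi|\sqrt G-\Delta^2|s\xi|^2
\le C|\delta'||s\xi|\sqrt G+Ck^2G.
$$

The bounds $s\le(l/k)^2\tilde s$ and $k^2\log(l^2/k^2)\le l^2$ give $k^2G\le C(g+\log V)$.

If $\delta'\ne0$, then $k>1$ and $s\le5\tilde s$. In that case $G\le C(g+\log V)$, and (Q1) gives

$$
|\delta'||s\xi|\le5(|v|+l|\tilde sh|)\le C_\eta\sqrt{V+g}.
$$

Consequently $T_2\le C_\eta\sqrt{(V+g)(g+\log V)}\le\eta V+C_\eta g$, after enlarging $C_\eta$.

*Bounding $T_2$ when $k>2q$.* Now $l=k$, $\delta-\delta'=q-1$ and $\delta'/k>1/2$. By (Q3),

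$$
T_2=-(q-1)\sum_is_i\xi_i\{2kh_i+(\delta+\delta')\xi_i\}
\le-2(q-1)\langle\xi,v\rangle\le C\sqrt{gV}.
$$

This is again at most $\eta V+C_\eta g$.

Combining these bounds with (11),

$$
(1/\Gamma-1002\eta)\,\Lambda_r(t)\le\Lambda_1(t)+C_\eta g.
$$

Choose $\eta$ so that the coefficient on the left is at least $1/\Gamma''$. Take the supremum over $t$, then the infimum over $k$, and apply Lemma 4. □

*Proof of Proposition 1.* Choose $\Gamma<\Gamma''<\Gamma'$. For $0<\kappa<1$, Lemmas 5 and 6 give

$$
J_r+C\sqrt{J_r}+\log(1+J_1)\le\Gamma'J_1+Cg.
$$

Lemma 3 proves the claim, because $\omega\le\sqrt8$ and $\Gamma'>1$. The case $\kappa=1$ follows by taking limits, and $N_\kappa$ is null for $\kappa>1$.

For $\kappa\le0$, put $t=\sqrt{2g}$ and consider the convex set

$$
\mathcal B=\{h:\langle b,y(h)\rangle+t|W^\top y(h)|<0\}.
$$

Every $h\in\mathcal B$ satisfies

$$
0\le|y(h)|^2=\langle h,W^\top y(h)\rangle+\langle b,y(h)\rangle<(|h|-t)|W^\top y(h)|.
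$$

Thus $\mathcal B$ misses the ball of radius $t$, and a separating hyperplane gives $P_1(\mathcal B)\le\Phi(-t)\le e^{-g}$. For $h\notin\mathcal B$, the set $N_0$ contains a half-space at distance $t$ from the origin. Hence $P_r(N_\kappa)\ge\Phi(-t\sqrt r)\ge e^{-Cg}$. □

### B.4 From neighborhoods to retrieval weights

**Lemma 7 (Ranks).** *Fix $h$ and a similarity. Suppose that $G>1$, $c_0>0$, and*

$$
P_r(\mathrm{sim}\ge\kappa)\ge c_0P_1(\mathrm{sim}\ge\kappa)^G\qquad\text{for all }\kappa.
$$

*If $Z_{(j)}$ is the regime of the example with rank $j$, then*

$$
\mathbb E\sum_{j=1}^n\frac{Z_{(j)}}j\le\frac{2G}{G-1}\,c_0^{-1/G}\,\varepsilon\, n^{1-1/G}.
$$

*Proof.* Since the pool is i.i.d., breaking ties by independent uniform marks does not change the law of $(Z_{(j)})$. Condition on one volatile example and its mark. Let $U_p$ be the probability that a marked draw from $P_p$ outranks it.

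The hypothesis extends to strict superlevel sets by limits. By convexity of $x\mapsto x^G$, it extends to mixtures of strict and nonstrict superlevel sets. Thus $U_r\ge c_0U_1^G$. Unconditionally, $U_1$ is uniform on $[0,1]$.

The example has rank $1+\mathrm{Bin}(n-1,\pi)$ with $\pi\ge U_r/2$. Its expected reciprocal rank is at most $\min\{1,1/(n\pi)\}$. The required expectation is therefore at most

$$
n\varepsilon\int_0^\infty\min\Big\{1,\frac2{nc_0x^G}\Big\}dx
=n\varepsilon\,\frac G{G-1}\Big(\frac2{nc_0}\Big)^{1/G}.\qquad\square
$$

*Proof of Theorem 1.* Put $L=\log(1/\varepsilon)$.

(i) Let $S_e$ be the volatile weight of expert $e$. Nonincreasing probability weights give rank $j$ at most $1/j$. Hence $S_e\le\min\{1,\sum_jZ_{(j)}/j\}$, and every gate satisfies $S\le\sum_eS_e$.

Choose $\Gamma'>\Gamma$ with $\chi=1-a(1-1/\Gamma')>0$. Proposition 1 and Lemma 7 give

$$
\mathbb E\min\Big\{1,\sum_jZ_{(j)}/j\Big\}\le Ce^{-g}+Ce^{Cg}\varepsilon^{\chi}. \tag{12}
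$$

Taking $g=1+\chi L/(C+1)$ proves the claim.

For the map $y(x)=(Wx,B)$,

$$
2B^2\{1-\mathrm{sim}(h,x)\}\longrightarrow|W(x-h)|^2\qquad(B\to\infty). \tag{13}
$$

If $W\ne0$, the limiting distances are almost surely distinct, so the two rankings eventually agree. If $W=0$, both rank by index. Dominated convergence therefore extends (12) to the similarities $-|W(x-h)|$.

(ii) We use Theorem 1 and Example 1 of Dembo & Kontoyiannis (2002). For i.i.d. standard normal $h_i$ and $0<D<1+1/p$, they state that, almost surely,

$$
-\frac1m\log P_p\Big\{x:\sum_{i\le m}(x_i-h_i)^2\le mD\Big\}\longrightarrow R_p(D).
$$

Since $a>a^\star$, some $D<1+1/r$ has $R_r(D)/R_1(D)>a/(a-1)$. We can then choose $\beta>0$ with

$$
1+\beta R_1(D)<a<\beta R_r(D).
$$

Take $m=\lceil\beta L\rceil$. Given $h$, the numbers of calm and volatile examples in the displayed set are binomial. Their means are

$$
\varepsilon^{\beta R_r(D)-a+o_{\mathbb P}(1)}
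\qquad\text{and}\qquad
\varepsilon^{1+\beta R_1(D)-a+o_{\mathbb P}(1)}.
$$

For small $c>0$, with probability tending to one the set contains no calm example and at least $\varepsilon^{-c}$ volatile ones. Let $W$ project onto the first $m$ coordinates. By (13), a sufficiently large $B=B(\varepsilon)$ makes the cosine ranking agree with the Euclidean ranking with probability at least $1-\varepsilon$. □

*Proof of Corollary 1.* Condition on all histories and regimes. The residuals are independent, and the weights are fixed and bounded by $C/K$. Thus $\widehat F(t\mid h)$ has conditional variance at most $C/K$. Its conditional mean is within $S$ of $\Phi(t\sqrt r)$. By Theorem 1(i), its $p$-quantile $\widehat Q_p$ converges in probability to $\Phi^{-1}(p)/\sqrt r$. This gives the coverage limit.

Let $F_H(\cdot\mid h)$ be the true conditional residual CDF, with quantiles $Q_p(h)$. The conditional excess Winkler score is (Anonymous, 2026, Appendix B.4)

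$$
\frac2\alpha\sum_{p\in\{\alpha/2,\,1-\alpha/2\}}\int_{Q_p(h)}^{\widehat Q_p}\{F_H(t\mid h)-p\}\,dt\ \ge0 .
$$

The posterior log-odds of the volatile regime equal

$$
\log\frac{\varepsilon}{1-\varepsilon}+\frac{(r-1)|h|^2-d\log r}2.
$$

For $h\sim P_1$ and $d/\log(1/\varepsilon)\to\infty$, they tend to infinity in probability. Hence $F_H(\cdot\mid h)\to\Phi$ uniformly, and the conditional excess converges in probability to a positive constant. Volatile queries have probability $\varepsilon$, and all other queries contribute nonnegatively. □

*Proof of Theorem 2.* (i) Let $N$ be convex with $P_1(N)>0$, and let $\bar x\in N$ be its centroid under $P_1$. Convexity gives $\sqrt rN\supset N+(\sqrt r-1)\bar x$. Translating the Gaussian density and applying Jensen's inequality,

$$
P_r(N)=P_1(\sqrt rN)\ge P_1(N)\,e^{-(r-1)|\bar x|^2/2}.
$$

Jensen's inequality also gives

$$
e^{|\bar x|^2/2}=\int e^{\langle x,\bar x\rangle}dP_1(x)\ge P_1(N)e^{|\bar x|^2}.
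$$

Together these yield $P_r(N)\ge P_1(N)^r$. Apply Lemma 7 with $G=r$ and $c_0=1$, and sum over experts.

For the dot product, choose $\beta>0$ with $1+\beta<a<r\beta$. The half-space $\{x:\langle h,x\rangle\ge|h|\sqrt{2\beta L}\}$ has $P_p$-probability $\varepsilon^{p\beta+o(1)}$. The binomial argument from Theorem 1(ii) applies unchanged.

(ii) The similarity is $\cos\{\phi(f(x)-f(h))\}$, which is strictly decreasing in $|f(x)-f(h)|$. Apply chi-squared concentration and a union bound to the $n+1$ histories. If $d\ge C\log n$, then with probability tending to one, every value of $f$ lies within $(1-1/r)/5$ of its regime's variance. On this event all volatile examples outrank all calm ones. Since $n\varepsilon\to\infty$, there are at least $n\varepsilon/2$ volatile examples with probability tending to one. □
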